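# A Filter Algorithm for Nondegenerate Inequality and Conic Constraints with a Bounded Number of Rejected Full Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line-search filter algorithm without second-order correction is given for minimizing $f(x)$ subject to $c(x)\in K$, where $K$ is closed and convex. This covers equality, inequality, second-order cone and semidefinite constraints. We assume bounded data and Lipschitz Hessians on a convex set around the iterates, and uniform constraint nondegeneracy near the feasible set. Then the number of rejected full steps and the number of restoration calls in the whole run are bounded by a constant. No second-order optimality condition, strict complementarity or convergence of the iterates is needed. At most $O(\epsilon^{-3/2})$ iterates have a KKT residual above $\epsilon$, the optimal order for unconstrained problems. Restoration may fail, as in other filter methods, and the work inside restoration and the subproblems is not counted. If $K$ is $C^2$-cone reducible and one limit point is nondegenerate and satisfies the second-order sufficient condition, the iterates converge to it $q$-quadratically.

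## 1. Introduction

Filter methods, introduced by Fletcher and Leyffer [1], judge a trial point by two criteria instead of one penalty function. Global convergence was established for trust-region versions by Fletcher et al. [2] and Chin and Fletcher [3], and for line-search versions by Wächter and Biegler [4]. These methods may reject full Newton steps arbitrarily close to a solution, which is the Maratos effect. Wächter and Biegler [5] removed it by second-order corrections. Ulbrich [6] removed it by placing the Lagrangian in the filter. Shen et al. [7] and Gould et al. [8] used nonmonotone acceptance rules. Liu, Li and Wu [9] added the norm of the Lagrangian gradient to the infeasibility measure. For equality constraints, their Theorem 3.8 asserts that the resulting measure tends to zero. Their Theorem 3.14 asserts that uncorrected full steps are eventually taken and converge superlinearly.

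These full-step results are local. They concern iterates approaching a point that satisfies a second-order sufficient condition, and they do not bound the number of earlier rejections.

Quantitative results have come from cubic regularization [10, 11], which finds an $\epsilon$-stationary point of an unconstrained problem in $O(\epsilon^{-3/2})$ evaluations. Carmon et al. [12] showed that this order is optimal. For equality constraints, Goyens et al. [13] obtained complexity bounds through Fletcher's augmented Lagrangian. Pei et al. [14] combined cubic regularization with a line-search filter, proved global convergence, and noted that their method can suffer from the Maratos effect. The closest result is due to Dimou and O'Neill [15]. Their method for equality constraints needs $O(\max\{\epsilon_g^{-3/2},\epsilon_c^{-1},\epsilon_H^{-3}\})$ iterations for gradient, feasibility and curvature tolerances $\epsilon_g,\epsilon_c,\epsilon_H$, and it converges quadratically. It uses an $\ell_1$ merit function and second-order corrections. Pei et al. [16] give another $O(\epsilon^{-3/2})$ bound for equality constraints, under a hypothesis on the regularization parameter. For inequalities, Martínez [17] and Nabou and Necoara [18] keep the constraints, or higher-order models of them, in the subproblem.

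Here we modify the algorithm of [9] and strengthen both of its theorems. The subproblems have linearized constraints, and steps are never corrected. Under the smoothness and nondegeneracy Assumptions A1 and A2 below, we prove the following.

1. The number of rejected full steps is bounded by a constant. This holds even if the iterates do not converge, or converge to a point where every second-order sufficient condition fails.
2. At most $O(\epsilon^{-3/2})$ iterates have a KKT residual above $\epsilon$.
3. Both statements hold for constraints $c(x)\in K$ with $K$ closed and convex, without strict complementarity.

Quadratic convergence is retained under the usual second-order sufficient condition. To our knowledge, the first statement is new for filter methods even with equality constraints. We also know of no earlier $O(\epsilon^{-3/2})$ bound for uncorrected linearized steps with nonlinear inequality or conic constraints.

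Section 2 describes the algorithm. Section 3 contains the global and local analysis, and Section 4 discusses the limits of the results.

## 2. Inexact Line-Search Filter Approach

### *2.1. The Algorithm Mechanism*

Consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)\in K, \tag{2.1}$$

where $f$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $K$ is nonempty, closed and convex. The problem in [9] has $K=\{0\}$. General nonlinear programs have $K=\{0\}^p\times(-\infty,0]^{m-p}$.

Norms are Euclidean. We write $J(x)$ for the Jacobian of $c$, $\Pi_K$ for the projection onto $K$, $N_K(s)$ for the normal cone at $s$, and $L(x,\lambda)=f(x)+\lambda^Tc(x)$.

*Definition 2.1.* A *state* is a triple $z=(x,s,\lambda)$ with $s\in K$ and $\lambda\in N_K(s)$. For a state, put

$$\theta=\|c(x)-s\|,\quad \chi=\|\nabla_xL(x,\lambda)\|,\quad V=\theta+\chi,\quad \ell=f(x)+\lambda^T(c(x)-s). \tag{2.2}$$

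The Karush-Kuhn-Tucker (KKT) conditions are equivalent to $V=0$. For $K=\{0\}$, $V$ is the measure of [9] and $\ell$ is the Lagrangian. The algorithm carries a regularization weight $\sigma\ge1$, and we also use the scaled residual

$$E=\theta+\chi/\sigma. \tag{2.3}$$

Let $z=(x,s,\lambda)$ be the current state. Functions without an argument are evaluated at $x$. In the spirit of Gould and Robinson [19], we first solve a convex predictor problem,

$$\min_v\ \nabla f^Tv+\tfrac{\sigma}{2}\|v\|^2\quad\text{subject to}\quad c+Jv\in K. \tag{2.4}$$

Its solution $v$ and multiplier $\mu$ satisfy

$$\nabla f+\sigma v+J^T\mu=0,\qquad \mu\in N_K(c+Jv). \tag{2.5}$$

Next, set

$$W=\nabla^2_{xx}L(x,\mu),\qquad q(d)=\nabla f^Td+\tfrac12d^TWd+\tfrac\sigma3\|d\|^3.$$

For a fixed $\kappa\ge1$, the direction $d$ and its multiplier $y$ may be any pair with

$$c+Jd\in K,\quad y\in N_K(c+Jd),\quad \|\nabla f+Wd+J^Ty\|\le\kappa\sigma\|d\|^2,\quad q(d)\le q(v). \tag{2.6}$$

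Any KKT point of $\min\{q(d):c+Jd\in K\}$ that is no worse than $v$ qualifies, so no global minimization is required. The ordinary sequential quadratic programming step may also be used whenever it satisfies (2.6).

For $\alpha\in(0,1]$, define the trial state by

$$\zeta=(1-\alpha)(s+\lambda)+\alpha(c+Jd+y),\qquad z(\alpha)=\bigl(x+\alpha d,\ \Pi_K\zeta,\ \zeta-\Pi_K\zeta\bigr). \tag{2.7}$$

This uses the normal-map coordinates of Robinson [20]. The full step gives $z(1)=(x+d,\ c+Jd,\ y)$. The trial state is assigned the pair $(R,\ell)$, where

$$R=E(z(\alpha))+\|\alpha d\|^2,\qquad \ell=\ell(z(\alpha)). \tag{2.8}$$

*Definition 2.2.* A *filter* $\mathcal F$ is a list of pairs $(R_l,\ell_l)$. A trial state is *acceptable* if $R\le R^{\max}$, its multiplier has norm at most $\sigma$, and every pair in $\mathcal F$ satisfies

$$R\le\beta R_l\qquad\text{or}\qquad \ell\le\ell_l-\gamma R^{3/2}. \tag{2.9}$$

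A trial step with $\|\alpha d\|^2>R^{\max}$ is rejected without any function evaluation.

### *2.2. The Algorithm Analysis*

The test (2.9) combines the stationarity term of [9], the Lagrangian value of [6], and the slanting envelope of [2, 3]. The margin is raised to the power $3/2$ for the following reason.

An uncorrected step changes both $f$ and $\theta$ by terms of order $\|d\|^2$, which a cubic term cannot control. These terms cancel in $\ell$. What remains is a decrease of order $\sigma\|d\|^3$ and an error that depends on the square of the old residual. The new residual is essentially of order $\|d\|^2$, so the decrease is comparable to $R^{3/2}$. Since every iterate enters the filter, the same power also limits the number of iterates with a large residual. Neither a switching condition nor a separate Armijo test is needed.

If the line search fails, or if it has already shortened $N$ steps and the full step is rejected again, the algorithm doubles $\sigma$, calls restoration and starts a new filter. Similar resets are used as heuristics in [1, 21]. Our main task is to show that this safeguard acts only a bounded number of times. As in [4, 9], the restoration method is left unspecified.

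### *2.3. The Algorithm*

*Algorithm 2.3.*

*Step 1.* Choose a starting point, $\beta,\tau\in(0,1)$, $\gamma,R^{\max}>0$, $\kappa,\sigma_0\ge1$, $\alpha^{\min}\in(0,1]$ and an integer $N\ge0$. Set $\sigma=\sigma_0$ and $k=0$.

*Step 2.* Restoration: find $x_k$ with $\operatorname{dist}(c(x_k),K)\le1/\sigma$, keeping the current point if it qualifies. If this fails, stop. Otherwise set $z_k=(x_k,\Pi_Kc(x_k),0)$, $R_k=E(z_k)$, $\mathcal F=\{(R_k,\ell(z_k))\}$ and $\nu=0$.

*Step 3.* Compute $(v_k,\mu_k)$ from (2.4)–(2.5) and $(d_k,y_k)$ from (2.6). If they do not exist, go to Step 6. If $d_k=0$, stop: $(x_k,c(x_k),y_k)$ satisfies the KKT conditions.

*Step 4.* If $\nu<N$, try in turn the values $\alpha=1,\tau,\tau^2,\dots$ that are at least $\alpha^{\min}$. If $\nu=N$, try only $\alpha=1$. Let $\alpha_k$ be the first value giving an acceptable state. If there is none, go to Step 6.

*Step 5.* Set $z_{k+1}=z(\alpha_k)$ and add its pair $(R_{k+1},\ell_{k+1})$ from (2.8) to $\mathcal F$. If $\alpha_k<1$, increase $\nu$ by one. Increase $k$ by one and go to Step 3.

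*Step 6.* Double $\sigma$, increase $k$ by one and go to Step 2.

*Remark 2.4.* A *phase* consists of the iterations between two visits to Step 2, or after the last visit. Within a phase, $\sigma$ is constant. We write $V_k,E_k,\ell_k$ for the values at $z_k=(x_k,s_k,\lambda_k)$. Note that $V_k\le\sigma E_k\le\sigma R_k$ and $\|\lambda_k\|\le\sigma$.

## 3. Convergence Analysis

### 3.1. Global Convergence

*Assumption A1.* A closed convex set $\Omega$ contains the ball of radius $\sqrt{R^{\max}}$ about every iterate. On $\Omega$, the function $f$ and the first and second derivatives of $f$ and $c$ are bounded in norm by $M\ge1$. The second derivatives are $M$-Lipschitz there. Derivatives are measured in operator norm.

*Assumption A2.* There are $\varsigma,\Lambda>0$ with the following property. If $x\in\Omega$, the points $s,s'\in K$ lie within distance $\varsigma$ of $c(x)$, $\lambda\in N_K(s)$ and $\lambda'\in N_K(s')$, then

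$$\|\lambda-\lambda'\|\le\Lambda\bigl(\|J(x)^T(\lambda-\lambda')\|+\|\lambda\|\,\|s-s'\|\bigr). \tag{3.1}$$

If the iterates are bounded and the Hessians are locally Lipschitz, A1 holds with a compact $\Omega$. Assumption A2 concerns only nearly feasible points. Taking $s'=s$ and $\lambda'=0$ gives

$$\|\lambda\|\le\Lambda\|J(x)^T\lambda\|. \tag{3.2}$$

In particular, $N_K(s)\cap\ker J(x)^T=\{0\}$. By [22, Theorem 6.14], if $d$ locally minimizes a smooth function subject to $c+Jd\in K$ and $\|Jd\|\le\varsigma$, then $d$ has a Lagrange multiplier.

We first relate A2 to a standard condition. Following [23], $K$ is *$C^2$-cone reducible* at $\bar s\in K$ if there are a closed convex cone $Q$ and a $C^2$ map $\Xi$ such that $\Xi(\bar s)=0$, $\Xi'(\bar s)$ is onto, and $K$ coincides with $\{s:\Xi(s)\in Q\}$ near $\bar s$. For $s\in K$ near $\bar s$, the chain rule for normal cones gives

$$N_K(s)=\{\Xi'(s)^T\eta:\ \eta\in Q^\circ,\ \eta^T\Xi(s)=0\}, \tag{3.3}$$

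where $Q^\circ$ is the polar cone. A feasible point $\bar x$ with $c(\bar x)=\bar s$ is *nondegenerate* if $\Xi'(\bar s)J(\bar x)$ is onto.

Polyhedra, second-order cones, semidefinite cones and their products are reducible at every point [23, 24]. For nonlinear programs, $\Xi$ selects the active constraints, and nondegeneracy is linear independence of their gradients.

**Lemma 3.1.** *Suppose A1 holds with $\Omega$ compact. Suppose that for every feasible $\bar x\in\Omega$, the set $K$ is $C^2$-cone reducible at $c(\bar x)$ and $\bar x$ is nondegenerate. Then A2 holds.*

*Proof.* Let $\bar x\in\Omega$ be feasible, let $x$ be near $\bar x$, and let $s,s'$ be near $c(\bar x)$. By (3.3), $\lambda=\Xi'(s)^T\eta$ and $\lambda'=\Xi'(s')^T\eta'$ with $\|\eta\|=O(\|\lambda\|)$. Hence

$$\lambda-\lambda'=\Xi'(s')^T(\eta-\eta')+O(\|\lambda\|\,\|s-s'\|).$$

Multiply by $J(x)^T$. Since $\Xi'(s')J(x)$ is uniformly onto,

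$$\|\eta-\eta'\|=O\bigl(\|J(x)^T(\lambda-\lambda')\|+\|\lambda\|\,\|s-s'\|\bigr).$$

Thus (3.1) holds locally. If A2 failed for $\varsigma=1/j$ and $\Lambda=j$ for every $j$, the offending points would accumulate at a feasible $\bar x\in\Omega$. This contradicts the local estimate. □

From now on A1 and A2 are in force. The letter $C$ denotes positive constants that depend only on $M,\Lambda,\varsigma$, the parameters in Step 1, and a multiplier bound $B$ when one is specified. These constants do not depend on the current $\sigma$.

**Lemma 3.2.** *For every $B>0$ there is $e_0>0$, independent of $\sigma\ge1$, with the following property. If $(x,s,\lambda)$ is a state with $x\in\Omega$, $\|\lambda\|\le B$ and $E\le e_0$, then (2.4) has a solution and a multiplier, and*

$$\|v\|\le CE,\qquad \|\mu-\lambda\|\le C\sigma E,\qquad f+\nabla f^Tv\le\ell+C\sigma E^2. \tag{3.4}$$

*Proof.* Take $e_0\le1$ with $(1+2M\Lambda)e_0\le\varsigma$. Let $w$ minimize the coercive function

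$$\operatorname{dist}(c+Jw,K)+\|w\|/(2\Lambda).$$

Comparison with $w=0$ shows that $\|w\|\le2\Lambda\theta$ and that the distance is at most $\theta$.

Suppose the distance is positive. Let $p=\Pi_K(c+Jw)$, and let $a\in N_K(p)$ be the unit vector along $c+Jw-p$. Optimality gives $\|J^Ta\|\le1/(2\Lambda)$. Also $\|p-c\|\le(1+2M\Lambda)\theta\le\varsigma$. This contradicts (3.2). Hence $w$ is feasible for (2.4), and $v$ exists.

Put $\hat s=c+Jv$ and $r=\nabla_xL(x,\lambda)$. Then

$$\nabla f^Tv=r^Tv+\lambda^T(c-s)+\lambda^T(s-\hat s), \tag{3.5}$$

and the last term is nonnegative. Comparing $v$ with $w$ in (2.4) therefore gives

$$\tfrac\sigma2\|v\|^2\le\chi\|v\|+B\theta+M\|w\|+\tfrac\sigma2\|w\|^2.$$

Thus $\|v\|^2\le2E\|v\|+CE$, so $\|v\|\le C\sqrt E$. After reducing $e_0$ we have $\|Jv\|\le\varsigma$, and $\mu$ exists.

By (2.5), $J^T(\mu-\lambda)=-r-\sigma v$. Since $\|s-\hat s\|\le\theta+M\|v\|$, inequality (3.1) yields

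$$\|\mu-\lambda\|\le C\sigma(E+\|v\|). \tag{3.6}$$

Monotonicity of the normal cone gives

$$0\le(\mu-\lambda)^T(\hat s-s)=(\mu-\lambda)^T(c-s)-r^Tv-\sigma\|v\|^2.$$

With (3.6), this implies $\|v\|^2\le CE(E+\|v\|)$. The first two bounds in (3.4) follow.

Finally, $\mu^T(s-\hat s)\le0$, so

$$\lambda^T(s-\hat s)\le(\lambda-\mu)^T(s-\hat s)\le C\sigma E^2.$$

Also $r^Tv\le C\sigma E^2$. Substitution in (3.5) gives the third bound. □

The next lemma estimates the pair $(R^+,\ell^+)$ of the full trial state.

**Lemma 3.3.** *At an iterate $x$, suppose (2.5) and (2.6) hold with $\|\mu\|,\|y\|\le B$ and $\|v\|,\|d\|\le\min\{1,\varsigma/M,\sqrt{R^{\max}}\}$. Then*

$$R^+\le C(\|d\|^2+\|v\|^2), \tag{3.7}$$

$$\ell^+\le f+\nabla f^Tv-\tfrac\sigma3\|d\|^3+C\bigl(\|d\|^3+\sigma\|d\|^4+\sigma\|v\|^2\bigr). \tag{3.8}$$

*Proof.* By (2.5) and (2.6),

$$\|J^T(y-\mu)\|\le\sigma\|v\|+\|W\|\,\|d\|+\kappa\sigma\|d\|^2.$$

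Apply (3.1) at the points $c+Jv$ and $c+Jd$. Since $\|W\|\le C$, we obtain

$$\|y-\mu\|\le C(\sigma\|v\|+\|d\|+\sigma\|d\|^2). \tag{3.9}$$

Taylor's theorem gives $\theta^+\le\frac M2\|d\|^2$ and

$$\chi^+\le\|\nabla f+Wd+J^Ty\|+M\|y-\mu\|\,\|d\|+C\|d\|^2\le C\sigma(\|d\|^2+\|v\|^2).$$

This proves (3.7).

Expanding $\ell^+=f(x+d)+y^T(c(x+d)-c-Jd)$ gives

$$\begin{aligned}\ell^+&\le f+\nabla f^Td+\tfrac12d^T\nabla^2_{xx}L(x,y)d+C\|d\|^3\\ &\le f+q(d)-\tfrac\sigma3\|d\|^3+C\|y-\mu\|\,\|d\|^2+C\|d\|^3.\end{aligned}$$

Now use $q(d)\le q(v)\le\nabla f^Tv+C\sigma\|v\|^2$, the bound (3.9), and $2\|v\|\,\|d\|^2\le\|v\|^2+\|d\|^4$. □

We now show that a sufficiently large fixed weight makes every full step acceptable. As in [5, 6], an auxiliary merit function is used in the proof only. Here the argument applies to an entire phase, with no reference to a solution.

**Lemma 3.4.** *There is a constant $\bar\sigma$ such that, in every phase with $\sigma\ge\bar\sigma$, the quantities in Step 3 always exist and the full step is accepted whenever $d_k\ne0$.*

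*Proof.* Let $D$ be the largest real root of $t^3/3=M+1+Mt+t^2/2$, and set

$$B=\max\{1,\ MD^2,\ \Lambda(M+D+\kappa D^2)\}.$$

Below, "for large $\sigma$" means above a threshold that depends only on the constants. We prove by induction over the phase that full steps are accepted and that

$$\theta(z_k)\le B/\sigma,\qquad \|\lambda_k\|\le B. \tag{3.10}$$

These bounds hold at the first state by Step 2. Assume that they hold at $z_k$ and that all earlier steps of the phase were full.

*The direction exists and (3.10) is preserved.* By (3.10), $\chi\le M+MB$, so $E_k\le C/\sigma$. For large $\sigma$, Lemma 3.2 gives $\|v\|\le C/\sigma$, $\|\mu\|\le C$ and $\|W\|\le C$. Increasing the threshold, we may assume $\|v\|\le\sigma^{-1/2}$ and $\|W\|\le\sigma^{1/2}$. Then $q(v)\le(M+1)\sigma^{-1/2}$.

If $q(d)\le q(v)$, the number $t=\sigma^{1/2}\|d\|$ satisfies $t^3/3\le M+1+Mt+t^2/2$. Hence

$$\|d\|\le D\sigma^{-1/2}. \tag{3.11}$$

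For large $\sigma$ this implies $\|d\|\le\min\{1,\varsigma/M,\sqrt{R^{\max}}\}$. In particular, a global minimizer of $q$ on the linearized feasible set has a multiplier and satisfies (2.6).

For every pair satisfying (2.6), the bounds (3.2) and (3.11) give

$$\|y\|\le\Lambda(M+D+\kappa D^2)\le B,\qquad \theta^+\le\tfrac M2\|d\|^2\le B/\sigma.$$

Thus the full trial state satisfies (3.10).

*The full step satisfies a descent inequality.* By (3.11), $\|d\|^3+\sigma\|d\|^4\le C\sigma^{1/2}\|d\|^3$. Lemmas 3.2 and 3.3 therefore give, for large $\sigma$,

$$R^+\le C(\|d\|^2+E_k^2),\qquad \ell^+\le\ell_k-\tfrac\sigma4\|d\|^3+C\sigma E_k^2. \tag{3.12}$$

In particular, $R^+\le C/\sigma\le R^{\max}$ and $\|y\|\le B\le\sigma$ for large $\sigma$.

Put $\rho=\sigma^{3/4}$, with $\sigma$ so large that $\rho>\gamma$, and define

$$\Phi=\ell+\rho R^{3/2},\qquad b_k=\ell_k+(\rho-\gamma)(\beta R_k)^{3/2}.$$

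By (3.12),

$$\Phi^+\le\ell_k-(\sigma/4-C\rho)\|d\|^3+C\sigma E_k^2+C\rho E_k^3.$$

For large $\sigma$ we have $C\rho\le\sigma/4$. Since $E_k\le C/\sigma$ and $E_k\le R_k$, the last two terms are at most $C\sigma^{1/2}R_k^{3/2}$. For large $\sigma$ we also have $C\sigma^{1/2}\le(\rho-\gamma)\beta^{3/2}$. Consequently,

$$\Phi^+\le b_k\le\Phi_k. \tag{3.13}$$

*No filter entry blocks the full step.* Inequality (3.13) also holds at all earlier iterations of the phase. Hence $\Phi^+\le b_l$ for every entry $l\le k$ of the filter. If $R^+>\beta R_l$, then

$$\ell^++\gamma(R^+)^{3/2}=\Phi^+-(\rho-\gamma)(R^+)^{3/2}\le b_l-(\rho-\gamma)(\beta R_l)^{3/2}=\ell_l.$$

So (2.9) holds for every entry, and the induction is complete. □

A phase with $\sigma\ge\bar\sigma$ never reaches Step 6. Therefore, throughout the run,

$$\sigma\le\sigma^{\max}:=\max\{\sigma_0,2\bar\sigma\}. \tag{3.14}$$

The last phase may still have $\sigma<\bar\sigma$, so we need a count that is valid in every phase. The filter itself provides one. A related count, for a filter in mixed-integer programming, appears in [25].

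**Lemma 3.5.** *For every $\epsilon>0$, each phase has at most $C\epsilon^{-3/2}$ iterates with $R_k>\epsilon$.*

*Proof.* Steps 2 and 4 ensure $R_k\le\bar R:=\max\{R^{\max},1+M\}$. Hence $|\ell_k|\le\bar\ell:=M+\sigma^{\max}\bar R$.

Suppose $l<k$ belong to the same phase and $R_l,R_k\in(b,b/\beta]$. Then $R_k>\beta R_l$, so (2.9) forces $\ell_k\le\ell_l-\gamma b^{3/2}$. This interval therefore contains $R_k$ for at most $1+2\bar\ell/(\gamma b^{3/2})$ indices, and for none if $b\ge\bar R$. In either case the number is at most $Cb^{-3/2}$. Summing over $b=\epsilon\beta^{-j}$, $j\ge0$, proves the claim. □

The main result follows.

**Theorem 3.6.** *Suppose Assumptions A1 and A2 hold. There is a constant $C$, depending only on $M,\Lambda,\varsigma$ and the parameters in Step 1, such that every run of Algorithm 2.3 has the following properties.*

1. *Restoration is called at most $C$ times, and $\sigma\le C$.*
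2. *All but at most $C$ iterations take the full step $x_{k+1}=x_k+d_k$. At most $C$ trial states are rejected in total.*
3. *For every $\epsilon\in(0,1]$, at most $C\epsilon^{-3/2}$ indices satisfy $V_k>\epsilon$ or $\|d_k\|^2>\epsilon$.*

*Hence, unless restoration fails, a state with $V\le\epsilon$ is found after $O(\epsilon^{-3/2})$ evaluations of $f$, $c$ and their first two derivatives outside restoration. If the run is infinite, then $V_k\to0$, $d_k\to0$, and every limit point of $\{x_k\}$ is a KKT point.*

*Proof.* By (3.14), there are at most $1+\log_2(\sigma^{\max}/\sigma_0)$ phases. This proves the first assertion.

Each phase has at most $N$ shortened steps and at most one iteration that ends without a step. Only these iterations reject trial states, and each rejects at most $1+\log\alpha^{\min}/\log\tau$ of them. This proves the second assertion.

We have $V_k\le\sigma^{\max}R_k$, and $\|d_k\|^2\le R_{k+1}$ at every full step. Lemma 3.5 and the first two assertions now give the third. Each iteration uses a bounded number of evaluations, so the evaluation bound follows.

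For an infinite run, the third assertion gives $V_k\to0$ and $d_k\to0$. The multipliers are bounded by $\sigma^{\max}$ and the graph of $N_K$ is closed, so every limit point is a KKT point. □

For nonlinear programs, the same order gives approximate second-order conditions.

**Corollary 3.7.** *Suppose A1 and A2 hold, $K=\{0\}^p\times(-\infty,0]^{m-p}$, and each $d_k$ is also a local minimizer of $q$ on the linearized feasible set. Let $\epsilon\in(0,1]$. For all but $C\epsilon^{-3/2}$ indices, $V_k\le\epsilon$ and*

$$u^T\nabla^2_{xx}L(x_k,\lambda_k)u\ge-\sqrt\epsilon\,\|u\|^2$$

*for all $u$ orthogonal to the gradients of the equality constraints and of the inequality constraints with $c_i(x_k)\ge-\sqrt\epsilon$.*

*Proof.* Fix a small constant $\delta>0$. By Theorem 3.6, for all but $C\epsilon^{-3/2}$ indices, $d_k$ exists and $V_k,\|d_k\|^2\le\delta\epsilon$. If $M\sqrt\delta<1$, every inequality with $c_i(x_k)<-\sqrt\epsilon$ is inactive in the linearization at $d_k$. Thus $d_k+tu$ is feasible for the subproblem when $|t|$ is small.

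The Hessian of the cubic term has norm $2\sigma\|d_k\|$, so local minimality gives $u^TW_ku\ge-2\sigma\sqrt{\delta\epsilon}\,\|u\|^2$. Lemma 3.2 with $B=\sigma^{\max}$ gives $\|W_k-\nabla^2_{xx}L(x_k,\lambda_k)\|\le C\delta\epsilon$. A sufficiently small $\delta$ completes the proof. □

*Remark 3.8.* The constants do not depend on the dimensions or on the diameter of $\Omega$. Unconstrained problems are the case $K=\mathbb R^m$. For these, every deterministic method needs order $\epsilon^{-3/2}$ evaluations in the worst case over functions with Lipschitz Hessians and bounded initial gap, in unrestricted dimension [12, Theorem 1]. The exponent in Theorem 3.6 matches this lower bound.

*Remark 3.9.* Restoration is never asked for an accuracy finer than $1/\sigma^{\max}$, so its task does not depend on $\epsilon$. If a feasible point is known, restoration can fall back on it and never fails.

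### 3.2. Local Convergence

Full steps have already been secured by Theorem 3.6. A second-order condition is needed only to obtain the rate.

*Assumption A3.* The run is infinite and $\{x_k\}$ has a limit point $\bar x$ with the following properties. The set $K$ is $C^2$-cone reducible at $\bar s=c(\bar x)$, and $\bar x$ is nondegenerate. Write $G=\Xi\circ c$, and let $\bar\lambda=\Xi'(\bar s)^T\bar\eta$ be the multiplier at $\bar x$. The matrix $H=\nabla^2(f+\bar\eta^TG)(\bar x)$ satisfies

$$h^THh>0\quad\text{for all }h\ne0\text{ with }G'(\bar x)h\in Q,\ \ \bar\eta^TG'(\bar x)h=0. \tag{3.15}$$

For nonlinear programs, (3.15) is positivity of the Lagrangian Hessian on the critical cone. For $K=\{0\}$, it is the second-order condition in [9]. The following error bound is known; see [26] for a more general theory. We include a short proof.

**Lemma 3.10.** *Under A3, there are $r_0,C_0>0$ such that $\|x-\bar x\|\le C_0V(z)$ for every state $z=(x,s,\lambda)$ with $\|x-\bar x\|\le r_0$.*

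*Proof.* Otherwise there are states $z_j$ with $0<t_j:=\|x_j-\bar x\|\to0$ and $V(z_j)=o(t_j)$. Then $s_j\to\bar s$. Write $\lambda_j=\Xi'(s_j)^T\eta_j$ as in (3.3). Nondegeneracy shows that $\eta_j$ is bounded. Since $s_j=c(x_j)+o(t_j)$,

$$\nabla f(x_j)+G'(x_j)^T\eta_j=o(t_j),\qquad \Xi(s_j)=G(x_j)+o(t_j).$$

The first relation and nondegeneracy give $\eta_j-\bar\eta=O(t_j)$. Along a subsequence, $(x_j-\bar x)/t_j\to h\ne0$ and $(\eta_j-\bar\eta)/t_j\to\omega$. Passing to the limit gives

$$Hh+G'(\bar x)^T\omega=0,\qquad \Xi(s_j)/t_j\to G'(\bar x)h\in Q.$$

Since $\eta_j^T\Xi(s_j)=0$, we have $\bar\eta^TG'(\bar x)h=0$. Moreover, $\bar\eta\in Q^\circ$ gives

$$\omega^TG'(\bar x)h=\lim_{j\to\infty}\frac{(\eta_j-\bar\eta)^T\Xi(s_j)}{t_j^2}=\lim_{j\to\infty}\frac{-\bar\eta^T\Xi(s_j)}{t_j^2}\ge0.$$

Thus $h^THh\le0$, contrary to (3.15). □

**Theorem 3.11.** *Suppose Assumptions A1–A3 hold. Then the whole sequence $\{x_k\}$ converges to $\bar x$, full steps are taken for all large $k$, and*

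$$\|x_{k+1}-\bar x\|+V_{k+1}=O(\|x_k-\bar x\|^2).$$

*In particular, the convergence is $q$-quadratic.*

*Proof.* By Theorem 3.6, for large $k$ the weight $\sigma$ is constant and $x_{k+1}=x_k+d_k$. Also $V_k\to0$ and $d_k\to0$.

Put $e_k=\|x_k-\bar x\|$. If $k$ is large and $e_k\le r_0$, Lemma 3.10 gives $e_k\le C_0V_k\le r_0/2$, and hence $e_{k+1}\le r_0$. Because $\bar x$ is a limit point, $e_k\le C_0V_k$ for all large $k$. Thus $x_k\to\bar x$.

The predictor depends only on $x_k$ and $\sigma$. We may therefore apply Lemma 3.2 to the state $(x_k,\bar s,\bar\lambda)$, whose scaled residual is $O(e_k)$. This shows that $\|v_k\|=O(e_k)$ and that $\mu_k$ is bounded. The multiplier $y_k=\lambda_{k+1}$ is bounded as well. Lemmas 3.3 and 3.10 now give

$$e_{k+1}\le C_0V_{k+1},\qquad V_{k+1}=O(\|d_k\|^2+\|v_k\|^2)=O(e_k^2+e_{k+1}^2).$$

Since $e_{k+1}\to0$, the term $e_{k+1}^2$ can be absorbed into the left-hand side. Hence $e_{k+1}=O(e_k^2)$ and $V_{k+1}=O(e_k^2)$. □

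## 4. Concluding Remarks

Theorem 3.6 separates the acceptance of full steps from the behavior of the problem at a solution. Compared with [9], it requires no positive definite reduced Hessian and no convergence of the iterates, and it covers inequality and conic constraints. It replaces eventual acceptance by a uniform bound on the number of rejections. For equality constraints, Corollary 3.7 has the same order as [15] when $\epsilon_g=\epsilon_c=\epsilon_H^2$, without corrections or a merit function. The dependence on a separately chosen, much smaller feasibility tolerance is better in [15].

The results concern Algorithm 2.3 and do not apply to the unchanged algorithm of [9]. They require exact Hessians that are Lipschitz continuous, whereas [9] needs Lipschitz continuity only for its quadratic rate. Assumption A2 forces unique multipliers, so problems satisfying only the Mangasarian-Fromovitz condition are not covered. The bounds count evaluations outside restoration and exclude the arithmetic cost of the subproblems, which may be nonconvex. Finally, the bound on rejections relies on $\sigma$ never being decreased. We have not tested the algorithm numerically.
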